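\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\md}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lipschitz Functions as Sections of Solutions to HJBI-Type Variational Inequalities: The Critical Smoothness in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
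\maketitle

\begin{abstract}
In this paper, we ask whether smooth data and finite action sets make the solution of a stationary HJBI variational inequality with bilateral constraints more regular than Lipschitz. We work in the framework of Huang and Wei, where the noise may vanish. Our two constructions are noise-free games in which one player has two actions and the other can only stop. The first has $C^\infty$ data on $\R^3$, and its value function fails to be twice differentiable on a set of positive measure. The second provides, for $n\ges10p+16$, a single Bellman operator on $\R^n$ with $C^\infty$ coefficients and the following property. Every $1$-Lipschitz function on $[0,1]^p$ vanishing at the origin is the restriction of the solution to a $p$-dimensional cube, for an upper obstacle that is of class $C^m$ for all $m<n/p$. This exponent is optimal. If $m>n/p$, a typical such function arises from no game with finite action sets and $C^m$ data, even with noise, two controllers and a fixed recursive term in the payoff. For functions of class $C^{k-1,1}$ and large $n$, the critical exponent is $kn/p$. The case of equality is left open.
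\end{abstract}

\section{Introduction}

Value functions of differential games have been described by viscosity solutions since the work of Evans and Souganidis \cite{ES} and of Fleming and Souganidis \cite{FS}. Buckdahn and Li \cite{BL08,BL09} extended this description to payoffs given by backward stochastic differential equations (BSDEs) and to problems with two obstacles. Bayraktar and Huang \cite{BH} treated degenerate games between a controller and a stopper. Recently, Huang and Wei \cite{HW} studied the stationary inequality
\begin{equation}\label{VI}
\min\big\{\max\{\lambda W-H^-[W],\,W-\psi_1\},\,W-\psi_2\big\}=0\quad\text{in }\R^n,
\end{equation}
where $\lambda>0$, $\psi_2\les\psi_1$, and
$$
H^-[W]=\sup_{u\in U}\inf_{v\in V}\Big[\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2W)+b\cdot DW+f(x,\lambda W,DW\sigma,u,v)\Big].
$$
Without any ellipticity assumption, they identified its unique bounded viscosity solution with the lower value of a mixed control--stopping game. Their estimates also show that this solution is Lipschitz continuous.

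Another line of research concerns the additional regularity that comes from smooth data. For nondegenerate linear operators, stopping games have strong solutions \cite{BF}; see \cite{LPS,Du} for later work on double obstacle problems, including fully nonlinear ones. For degenerate operators with a single player and a large enough discount, the value is semiconvex or semiconcave \cite{Kr80,CS}. It then has a gradient of locally bounded variation and is twice differentiable almost everywhere. For games, Krylov \cite{Kr14} obtained Lipschitz estimates and approximations by value functions with bounded second derivatives. These results do not decide whether second derivatives exist when a controller faces a stopper and the noise is degenerate.

The first representation in \cite{HW} treats an obstacle as one extra action, which freezes the state. A Bellman equation with an upper obstacle is therefore an Isaacs equation whose minimizer has only two actions. General Isaacs equations have no regularity beyond Lipschitz: with $b=\sigma=0$, the identity $g(y)=\max_u\min_{|v|\les1}[g(u)+v\cdot(y-u)]$ turns any $1$-Lipschitz function on a cube into a value. However, this identity stores $g$ in an infinite action set. We are thus led to ask how much irregularity the single stopping action can create when the data are smooth and the action sets are finite.

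We give two answers. Theorem \ref{thm:three} exhibits a game with $C^\infty$ data on $\R^3$ whose value, on an open box, is a smooth multiple of the distance to a Cantor set of positive measure. Hence the viscosity solutions of \cite{HW} cannot be upgraded to almost everywhere twice differentiable solutions, nor to solutions in any space $W^{1+\alpha,1}_{\rm loc}$ with $\alpha>0$.

Our main result, Theorem \ref{thm:main}, concerns sections of the solution, that is, its restrictions to a $p$-dimensional cube. For $n\ges10p+16$, one fixed smooth Bellman operator with two actions produces \emph{every} normalized Lipschitz function as a section, from an obstacle of class $C^m$ for all $m<n/p$. For $m>n/p$ this is impossible, even if the drift, the diffusion matrix and the running payoff vary in $C^m$ as well. For instance, in $\R^{100}$, obstacles with $99$ derivatives produce all such functions of one variable, and data with $101$ derivatives do not. For functions of class $C^{k-1,1}$ and large $n$, the critical exponent is $kn/p$.

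The impossibility statement follows Kolmogorov's entropy proof \cite{KT} of Vitushkin's theorem on superpositions \cite{Vi}, where the same exponent appears. The main work here is to show that \eqref{VI} attains the entropy bound. The closest earlier results known to us are Averboukh's characterization \cite{Av} of the value functions of all differential games with terminal payoff, and Yomdin's study \cite{Yo} of suprema of smooth families. The former does not restrict the game to smooth data and finitely many actions, and the latter has no opposing player.

Two ideas in the constructions are borrowed. Infinitely many binary choices with rapidly decreasing weights underlie Kupka's counterexample to Sard's theorem \cite{Ku}; see also \cite{LRT}. Computing on the digits of the state during shrinking time intervals is a technique of Kawamura \cite{Ka} and Kawamura et al.\ \cite{KORZ}. To reach the exact exponent, we must in addition use all $n$ coordinates to address a table stored in the obstacle, including the coordinate that measures time. This is done by a test on three moments of the control.

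Section 2 recalls the game and introduces the moves from which the examples are built. The three-dimensional example is given in Section 3. Section 4 proves the representation theorem and its converse, and Section 5 lists what remains open.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm of a vector, and $\|\cdot\|_\infty$ for the uniform norm of a function. For real $m\ges1$, $C_b^m$ is the usual H\"older space of functions with bounded derivatives, and $C_b^\infty=\bigcap_mC_b^m$. The discount $\lambda>0$ is arbitrary and fixed.

\subsection{Assumptions and the mixed game}

The sets $U,V$ are compact. The standing conditions of \cite{HW} are the following.
\begin{description}
\item[(C1)] $b(x,u,v)$ and $\sigma(x,u,v)$ are bounded, continuous, and uniformly Lipschitz in $x$.
\item[(C2)] $f(x,Y,Z,u,v)$ is continuous, nonincreasing in $Y$, bounded on $\{Z=0\}$, and Lipschitz in $x,Y,Z$ with constants $l_{fx},l_{fy},l_{fz}$.
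\item[(C3)] For some $\mu>-\lambda$ and all $x,x',u,v$, with $(u,v)$ suppressed,
\begin{multline*}
2\langle x-x',b(x)-b(x')\rangle+|\sigma(x)-\sigma(x')|^2\\
+2l_{fz}|\sigma(x)-\sigma(x')|\,|x-x'|\les-\mu|x-x'|^2.
\end{multline*}
\item[(C4)] $\psi_2\les\psi_1$ are bounded and Lipschitz.
\item[(C5)] $l_{fy}<\min\{1,\sqrt{1+\mu/\lambda}\}$.
\end{description}
Let $B$ be a $d$-dimensional Brownian motion, with time denoted by $r$. Progressively measurable controls $u,v$ drive the state
$$\md X_r=b(X_r,u_r,v_r)\md r+\sigma(X_r,u_r,v_r)\md B_r,\qquad X_0=x.$$
Given stopping times $\theta,\tau$, the payoff is $J(x;u,\theta;v,\tau)=Y_0$. Here $Y$ is the bounded solution of
$$\md Y_r=-\big(f(X_r,\lambda Y_r,Z_r,u_r,v_r)-\lambda Y_r\big)\md r+Z_r\md B_r$$
up to $\theta\wedge\tau$, with terminal value $\psi_1(X_\tau)\mathbf 1_{\{\tau\les\theta\}}+\psi_2(X_\theta)\mathbf 1_{\{\theta<\tau\}}$ on $\{\theta\wedge\tau<\infty\}$. By \cite[Lemma 2.1]{HW}, the bound on $Y$ depends only on $\lambda$ and the uniform bounds in (C2) and (C4). The lower value is
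$$W^-(x)=\inf_{\boldsymbol\beta,\boldsymbol\tau}\ \sup_{u,\theta}J\big(x;u,\theta;\boldsymbol\beta(u),\boldsymbol\tau[u]\big).$$
The strategies are nonanticipative: if $u_1=u_2$ up to a stopping time $\varrho$, then $\boldsymbol\beta(u_1)=\boldsymbol\beta(u_2)$ up to $\varrho$, and $\boldsymbol\tau[u_1]\wedge\varrho=\boldsymbol\tau[u_2]\wedge\varrho$. The upper value $W^+$ is defined symmetrically, and $H^+$ is obtained from $H^-$ by exchanging the supremum and the infimum.

\begin{theorem}[{\cite[Theorems 3.1, 3.2 and 4.2]{HW}}]\label{thm:HW}
Under {\rm(C1)--(C5)}, $W^-$ is the unique bounded continuous viscosity solution of \eqref{VI}. The same holds for $W^+$, with $H^+$ in place of $H^-$.
\end{theorem}

We call a game \emph{elementary} if $U=\{0,1\}$, $V$ is a singleton, $\sigma=0$, $f$ depends only on $x$, $\psi_2$ is constant, $\psi_1\ges\psi_2+1$, and (C1)--(C5) hold. Its payoff is an ordinary expected discounted payoff.

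\subsection{Schemes and moves}

Write $x=(t,s,\xi)\in\R\times\R\times\R^{n-2}$. We call $t$ the \emph{clock}, $s$ the \emph{switch}, and the coordinates of $\xi$ the \emph{registers}.

\begin{definition}
A scheme consists of bounded functions $A(x,u)\in\R^{n-1}$, $R(x)\in\R$ and $\Psi(x)\in\R$, where $u\in\{0,1\}$. They are Lipschitz in $x$, and vanish for $t$ outside $[0,4]$, $[0,1]$ and $[2,4]$, respectively. For a measurable $u:[0,4]\to\{0,1\}$, let $x_t=(t,s_t,\xi_t)$ solve $\frac{\md}{\md t}(s_t,\xi_t)=A(x_t,u_t)$ from $(0,s,\xi)$. The score and the value of the scheme are
$$\cJ(s,\xi;u)=\int_0^1R(x_t)\md t+\min_{2\les t\les4}\Psi(x_t),\qquad \cV(s,\xi)=\sup_u\cJ(s,\xi;u).$$
\end{definition}

\begin{lemma}\label{lem:game}
Let $K\ges1+\|R\|_\infty+\|\Psi\|_\infty$, and let $c>0$ satisfy $2c\operatorname{Lip}(A)<\lambda$. Put $\Lambda(t)=e^{\lambda t/c}$. Fix a smooth $\Gamma:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then
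$$b=c\,(1,A),\quad f=c\Lambda R,\quad \psi_1=\Lambda(\Psi+2K\Gamma),\quad \psi_2=-2K\Lambda(4)$$
define an elementary game, and $W^-(t,s,\xi)=\Lambda(t)\cV(s,\xi)$ for $t\les0$.
\end{lemma}

\begin{proof}
Conditions (C1)--(C5) hold with $l_{fy}=l_{fz}=0$ and $\mu=-2c\operatorname{Lip}(A)$. Also $\psi_1\ges-\Lambda(4)\|\Psi\|_\infty\ges\psi_2+1$.

Start at the clock value $t_0\les0$. When the clock shows $t$, the discount factor is $\Lambda(t_0)/\Lambda(t)$. Divide all payoffs by $\Lambda(t_0)$. If the minimizer stops at the clock value $t$, the realized payoff is
$$\Pi(t)=\int_{t_0}^tR(x_{t'})\md t'+\Psi(x_t)+2K\Gamma(t).$$
For $t\notin[2,4]$, including $t=\infty$, we have $\Pi(t)\ges\Pi(2)$. Thus $\min\Pi=\cJ(s,\xi;u)$. Deterministic controls with $\theta=\infty$ give $W^-\ges\Lambda(t_0)\cV$.

Conversely, let $\boldsymbol\tau[u]$ be the first time at which $\Pi\les\cV(s,\xi)$. This strategy is nonanticipative, and it stops by the clock value $4$. If the maximizer stops earlier, the realized payoff is at most $\|R\|_\infty-2K\les\cV(s,\xi)$. Hence $W^-\les\Lambda(t_0)\cV$.
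\end{proof}

Fix the following functions in $C_b^\infty(\R)$, the first three with values in $[0,1]$.
\begin{itemize}
\item $\phi$ equals $1$ on $[-1,1]$ and has support in $(-2,2)$.
\item $\chi$ equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.
\item $\chi_0$ equals $1$ on $[\frac13,\frac23]$ and has support in $(0,1)$.
\item $\zeta$ is nondecreasing, equals the identity on $[-2,2]$, and satisfies $|\zeta|\les3$.
\end{itemize}
A \emph{slot} is an interval of clock values of length $\Delta\les1$, together with a unit $\rho\in(0,1]$. In a slot, $\hat t\in[-2,2]$ is the affinely rescaled clock, $\hat s=s/\rho$, and a dot denotes $\md/\md\hat t$. We define schemes by assigning a move to each slot. All components of $A,R,\Psi$ that are not mentioned vanish.
\begin{itemize}
\item In a \emph{free move}, $\dot{\hat s}=(2u-1)\phi(\hat t)$. The controller can change $\hat s$ by any amount in $[-2,2]$.
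\item A \emph{shear} adds a given vector $\Xi(\hat s)$ to $\xi$, by means of $\dot\xi=\Xi(\hat s)\phi(\hat t)/\int\phi$. A shear placed in $[0,1]$ may also pay a given function of $\hat s$, through a reward $R$ with the same time profile.
\item In a \emph{probe}, $\Psi=\phi(\hat t)\Theta(\hat s,\xi)$ for a given $\Theta$. The minimum of $\Psi$ along the slot is $\min\{0,\Theta\}$.
\end{itemize}
Shears and probes are said to have \emph{size} $O(\kappa)$ if their defining functions, divided by $\kappa$, stay in a bounded subset of $C_b^\infty$.

A \emph{guess} is a free move, a shear with $\Xi=\chi(\hat s)\Xi_0$ for a fixed vector $\Xi_0$, and another free move. Its \emph{outcome} is the value $\omega=\chi(\hat s)\in[0,1]$ during the shear. If $\omega\notin\{0,1\}$, then $\chi_0(\hat s)=1$. From any $|\hat s|\les1$, the controller can move to $\hat s=0$ or $\hat s=1$ and then return to $s=0$. We call such a guess \emph{clean}. It has the desired binary outcome, and $\chi_0(\hat s)=0$ during the shear.

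\begin{lemma}\label{lem:scales}
Let $L_j=2^{o(j)}$, $j\ges1$, be positive integers. There are numbers $1\ges\Delta_j\ges\rho_j\ges\kappa_j=2^{-o(j)}$ with $\sum_jL_j\Delta_j=1$ and
\begin{equation}\label{sum}
\sum_jL_j\big[\rho_j\Delta_j^{-m-1}+\kappa_j(\rho_j\Delta_j)^{-m-1}\big]<\infty\qquad\text{for all }m\in\mathbb N.
\end{equation}
Fill a unit interval successively with levels $j=1,2,\dots$, where level $j$ consists of $L_j$ slots of length $\Delta_j$ and unit $\rho_j$. If the shears and probes of level $j$ have size $O(\kappa_j)$, then the resulting $A,R,\Psi$ belong to $C_b^\infty$. In particular, exponentially decreasing sizes are allowed.
\end{lemma}

\begin{proof}
Put $\Delta_j=1/(L_j\,j(j+1))$. Since $\log(1/\Delta_j)=o(j)$, there are positive integers $e_j\to\infty$ with $e_j^2\log(1/\Delta_j)=o(j)$. Set $\rho_j=\Delta_j^{e_j}$ and $\kappa_j=\rho_j^{e_j}$. As $L_j\les1/\Delta_j$, the $j$th term of \eqref{sum} is at most $2\Delta_j$ for large $j$, which proves \eqref{sum}.

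A free move contributes a function of $C_b^m$ norm $O(\rho_j\Delta_j^{-m-1})$. A shear or a probe contributes $O(\kappa_j(\rho_j\Delta_j)^{-m-1})$. Hence the sum over all slots converges in every $C_b^m$.
\end{proof}

\section{A Counterexample via a Smooth Game in Dimension Three}

In this section, guesses and two probes are used to rule out second-order regularity.

\begin{theorem}\label{thm:three}
There are an elementary game on $\R^3$ with $b,f,\psi_1\in C_b^\infty$, constants $c,\rho>0$, and a Cantor set $\cC\subset[0,1]$ of measure $\frac12$, such that
\begin{equation}\label{dist}
W^-(t,s,y)=-e^{\lambda t/c}\dist(y,\cC)\quad\text{on }\cO=(-1,0)\times(-\rho,\rho)\times(0,1).
\end{equation}
Moreover, for every $\alpha\in(0,1)$, the following hold.

{\rm(i)} At no point of $\cO$ with $y\in\cC$ does $W^-$ have a first-order expansion with remainder $O(|h|^{1+\alpha})$. In particular, $W^-$ is not twice differentiable at these points.

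{\rm(ii)} $DW^-$ belongs neither to $BV(\cO)$ nor to $W^{\alpha,1}(\cO)$.
\end{theorem}

\begin{proof}
Put $l_j=2^{-j-1}(j+2)/(j+1)$ for $j\ges0$, and $a_j=l_{j-1}-l_j$. Let
$$\cC=\Big\{\sum_{j\ges1}\omega_ja_j:\ \omega_j\in\{0,1\}\Big\}.$$
Generation $j$ of this Cantor set has $2^j$ intervals of length $l_j$, so $\cC$ has measure $\lim2^jl_j=\frac12$. Step $j$ of its construction removes $2^{j-1}$ gaps of length
$$\gamma_j=l_{j-1}-2l_j=\frac{2^{-j}}{j(j+1)}.$$

Fill the clock interval $[0,1]$ as in Lemma \ref{lem:scales}. Level $j$ is a single guess with $\Xi_0=-a_j$, whose shear pays $-a_j\chi_0(\hat s)$. In $[2,3]$, place two probes with $\Theta=\pm\zeta(\xi)$. The resulting scheme is in $C_b^\infty$.

Start from $\xi=y\in[0,1]$. Let $\omega_j$ be the outcome of the $j$th guess, and $\pi_j$ the value of $\chi_0(\hat s)$ during its shear. Then
$$\cJ=-\sum_ja_j\pi_j-\Big|y-\sum_j\omega_ja_j\Big|.$$
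Rounding $\omega_j$ to $0$ or $1$ changes the last sum by at most $a_j\pi_j$. Therefore $\cJ\les-\dist(y,\cC)$. If $|s|<\rho:=\rho_1$, clean guesses give equality. Lemma \ref{lem:game} yields \eqref{dist}.

Write $\varphi=\dist(\cdot,\cC)$. At $y\in\cC\cap(0,1)$, the linear term of an expansion of $\varphi$ must vanish, since $\varphi\ges0=\varphi(y)$. But $\varphi$ takes the value $\gamma_j/2$ within distance $2^{1-j}$ of $y$, for every $j$. This proves (i).

For $h=\gamma_j/2$, the left halves of the gaps of step $j$ give
$$\int_0^{1-h}|\varphi'(y+h)-\varphi'(y)|\md y\ges2^{j-1}\gamma_j=\frac1{2j(j+1)}.$$
The left-hand side would be $O(h^\alpha)$ if $DW^-$ belonged to either space in (ii).
\end{proof}

\begin{remark}
The opposition between the controller and the stopper is essential. Since $\lambda>2\operatorname{Lip}(b)$, the payoffs of fixed controls and stopping times are bounded in $C_b^2$, uniformly in these choices. If only one player acts, the value is a supremum or an infimum of such functions, so it is semiconvex or semiconcave.
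\end{remark}

The example also limits what a BSDE can describe. The payoff process of a fixed pair of controls is a semimartingale, but the value function along that pair need not be one.

\begin{corollary}
There is a game on $\R^3$ with finite action sets and $C_b^\infty$ data, satisfying {\rm(C1)--(C5)} and $H^+=H^-$, whose value $W$ has the following property. For some constant pair of controls and every starting point in $\cO$, the process $W(X_r)$ is not a semimartingale.
\end{corollary}

\begin{proof}
Enlarge the preceding game to $U=\{0,1,2\}$ and $V=\{0,1\}$. At $(u,v)=(2,1)$, set $b=0$, $f=0$ and $\sigma=(0,0,1)^\top$. At every other pair, ignore $v$ and treat $u=2$ as $u=0$. Both Hamiltonians equal the original one. By Theorem \ref{thm:HW}, $W^+=W^-$ is the original value.

Under the pair $(2,1)$, we have $W(X_r)=W(t,s,y+B_r)$. A continuous function of a linear Brownian motion is a semimartingale only if it is locally a difference of convex functions \cite{CJPS}. One starting point suffices here, because $B$ visits every point. This is excluded by \eqref{dist}, since $\varphi'$ is not of bounded variation.
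\end{proof}

\section{A Representation of Lipschitz Functions via Smooth Obstacles}

Let $Q=[0,1]^p$ and $n\ges p$. The \emph{section} of a game on $\R^n$ is the function $y\mapsto W^-(0,y)$ on $Q$, where $y$ occupies the last $p$ coordinates. For an integer $k\ges1$, let $\cL_k$ be the set of $g\in C^{k-1}(Q)$ with $g(0)=0$ whose partial derivatives of orders $0,\dots,k-1$ are $1$-Lipschitz for the norm $\|\cdot\|$. It is a compact convex subset of $C(Q)$, and $\cL_k\subset\cL_1$.

For the converse statement, fix $d$ and a function $F(Y,Z)$ satisfying (C2), for example $F=0$. Let $\mathfrak G_n^m$ be the class of games on $\R^n$ that satisfy (C1)--(C4), have finite $U$ and $V$, and have
$$f=f_0(x,u,v)+F(Y,Z),\qquad b,\sigma,f_0,\psi_1,\psi_2\in C_b^m\ \text{ as functions of }x.$$

\begin{theorem}\label{thm:main}
Let $p,k\ges1$ be integers.

{\rm(i)} There is an integer $n_0(p,k)$, with $n_0(p,1)=10p+16$, such that the following holds for $n\ges n_0(p,k)$. There exist $b,f\in C_b^\infty$ and a constant $\psi_2$ such that every $g\in\cL_k$ is the section of an elementary game on $\R^n$ with these data and an upper obstacle
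$$\psi_1\in\bigcap_{1\les m<kn/p}C_b^m(\R^n).$$

{\rm(ii)} If $n\ges p$ and $m>kn/p$, then the functions in $\cL_k$ that are sections of games in $\mathfrak G_n^m$ form a meagre subset of $\cL_k$.
\end{theorem}

We outline the proof of (i) first. The controller announces the digits of a point $q\in Q$ and of a number $w$, and is paid $w$. The stopper can then impose a fine $2\|y-q\|$. Alternatively, the stopper can wait while the game checks the claim $w=g(q)$, one digit at a time. The $j$th check consults a table with about $2^{pj/k}$ entries, stored in the obstacle as wells of depth about $2^{-j}$. If the table fills all $n$ dimensions, the wells have width about $2^{-pj/(kn)}$, which gives the exponent $kn/p$.

\subsection{Verifiers}

Put $\bar p=p+3$. A \emph{tape} is a sequence $\omega\in\{0,1\}^{\mathbb N}$, divided into blocks of $\bar p$ entries. The first $p$ entries of block $j$ form a vector $q_j$. Its last three entries $\omega',\omega'',\omega'''$ encode the integer $w_j=\omega'+2\omega''-4\omega'''\in[-4,3]$. Set
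$$q^{(j)}=\sum_{i\les j}2^{-i}q_i,\quad w^{(j)}=\sum_{i\les j}2^{-i}w_i,\quad q=\lim q^{(j)},\quad w=\lim w^{(j)}.$$
We use the same formulas when the entries lie in $[0,1]$.

A \emph{verifier} is a fixed infinite list of instructions acting on a memory $a=(a_1,a_2,\dots)$ of binary cells, initially zero. An instruction does one of three things. It \emph{reads} the next tape entry into a cell, or \emph{assigns} to a cell a Boolean function of some cells, or \emph{checks} a cell and rejects if that cell is zero. The list is divided into finite levels, and level $j$ reads exactly block $j$.

Let $S\ges1$ be an integer and $h\ges0$. The verifier has \emph{type} $(S,h)$ if:
\begin{itemize}
\item level $j$ has $2^{o(j)}$ instructions;
\item it uses only the first $N_j\les Sj+O(1)$ cells, with $N_j$ nondecreasing;
\item each of its instructions has at most $H_j\les hj+O(1)$ input cells.
\end{itemize}
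The \emph{skeleton} of a verifier consists of all its data except the Boolean functions used in the assignments.

\begin{definition}
A verifier certifies $g\in\cL_1$ if:

{\rm(V1)} for every $y\in Q$, some tape with $q=y$ and $w=g(y)$ is never rejected;

{\rm(V2)} every tape that passes levels $1,\dots,j$ satisfies $w^{(j)}\les g(q^{(j)})+2^{-j}$.
\end{definition}

\begin{lemma}\label{lem:ver}
All functions in $\cL_k$ are certified by verifiers with a common skeleton of type $(S,p/k)$, where $S=S(p,k)$ and $S(p,1)=p$.
\end{lemma}

\begin{proof}
Let $G_j$ be integer-valued functions on $2^{-j}\mathbb Z^p\cap[0,1)^p$ such that
\begin{equation}\label{G}
G_0=0,\qquad|G_j-2^jg|<1.
\end{equation}
Let level $j$ reject unless
\begin{equation}\label{digit}
w_j=G_j(q^{(j)})-2G_{j-1}(q^{(j-1)}).
\end{equation}
Since $\|q^{(j)}-q^{(j-1)}\|\les2^{-j}$, the right-hand side is an integer of modulus less than $4$. It is therefore a possible value of $w_j$. A tape passes levels $1,\dots,j$ exactly when $w^{(i)}=2^{-i}G_i(q^{(i)})$ for all $i\les j$. This gives (V1) and (V2), and it remains to implement \eqref{digit}.

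For $k=1$, take $G_j=\lfloor2^jg\rfloor$. Keep $q_1,\dots,q_j$ in $pj$ cells, and read $w_j$ into three reusable cells. One assignment with $pj+3$ inputs and one check decide \eqref{digit}.

For $k\ges2$, let $j'=\min\{j,\lceil j/k\rceil+C\}$, with a large integer $C=C(p,k)$. Take the Taylor polynomial of $g$ of degree $k-1$ at $q^{(j')}$, and round its coefficients to $j+C$ binary places. Its value at $q^{(j)}$ is within $2^{-j-2}$ of $g(q^{(j)})$. Multiplying this value by $2^j$ and rounding to the nearest integer defines $G_j$ satisfying \eqref{G}.

Each of the $O(j)$ binary digits of the coefficients is obtained by one assignment with $pj'\les pj/k+O(1)$ inputs. The evaluation of $G_j$, and its comparison with the stored $G_{j-1}$ and $w_j$, take a bounded number of arithmetic operations on numbers with $O(j)$ digits. Long addition and multiplication perform these with $O(j)$ reusable cells and $O(j^2)$ assignments, each with a bounded number of inputs. Only the assignments producing the coefficients depend on $g$.
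\end{proof}

The next proposition transfers verifiers to schemes. Its proof occupies Subsections \ref{ss:con}--\ref{ss:id}.

\begin{proposition}\label{prop}
Fix a skeleton of type $(S,h)$, and let $n\ges4p+6S+16$ and $n>8h$. There exist $A,R\in C_b^\infty$ and a constant $K$ with the following property. If a verifier with this skeleton certifies $g\in\cL_1$, then there is a scheme $(A,R,\Psi)$ on $\R^n$ such that $1+\|R\|_\infty+\|\Psi\|_\infty\les K$,
$$\Psi\in C_b^m\ \text{ whenever }mh<n,\qquad\cV\big(0,(0,y)\big)=g(y)\ \text{ for }y\in Q.$$
\end{proposition}

\subsection{Construction of the scheme}\label{ss:con}

\emph{Registers.} Divide $\xi$ into five groups:
\begin{itemize}
\item $\xi^{\rm tape}\in\R^{3\bar p}$, which will hold the unread part of the tape;
\item two \emph{banks} in $\R^{3S}$, which will hold the memory in turn;
\item $\xi^{\rm rec}\in\R^5$, which will record the behaviour of the control;
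\item the remaining coordinates $\xi^{\rm in}$, which include the last $p$.
\end{itemize}
This is possible because $n-2\ges3\bar p+6S+5+p$.

For a sequence $\omega$ with entries in $[0,1]$, define
$$E_\ell(\omega)=\sum_{i\ges1}\omega_i4^{-i/\ell}\,\mathbf e_{i\bmod\ell}\in[0,\tfrac43]^\ell,$$
where the $\mathbf e_i$ are the standard basis vectors. In coordinate $i\bmod\ell$, the entries after the $i$th contribute at most $\frac134^{-i/\ell}$. Consequently, for distinct binary words $a,\tilde a$ of length $N$,
\begin{equation}\label{sep}
\|E_\ell(a)-E_\ell(\tilde a)\|\ges\tfrac23\,4^{-N/\ell}.
\end{equation}

\emph{Scales.} Let $M_j\ges2$ be the least power of two with $M_j^n\ges2^{H_j+1}$. Then $M_j=O(2^{hj/n})$. Each instruction of level $j$ will occupy $O(j)$ slots of the clock interval $[3,4]$, and their number is determined by the skeleton. Let $\Delta_j,\rho_j,\kappa_j$ be the corresponding numbers from Lemma \ref{lem:scales}. Define
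$$P_j=20\cdot2^{-j},\qquad\eta_j=\kappa_j/M_j,\qquad\nu_j=\e_02^{-j/8},\qquad\delta_j=\e_12^{-7j/8}.$$
These are the fine, the mesh of the table, the scale of the memory, and the tolerance of the tests. We choose first $\e_0>0$ and then $\e_1>0$ so small that, for all $j\ges1$,
\begin{equation}\label{scales}
\nu_j\les\frac{\eta_j}{200},\qquad
\delta_j\les\min\Big\{\frac{\e_0}2\,2^{-2j/3},\ \frac{\nu_j}2\,4^{-N_j/(3S)},\ \frac{\nu_j}{10^6M_j^3}\Big\}.
\end{equation}
The first choice is possible because $h/n<\frac18$. The second is possible because $\frac23$, $\frac18+\frac23$ and $\frac18+\frac38$ are all less than $\frac78$.

Tape entry $i$ is given the weight $\epsilon_i=\e_04^{-i/(3\bar p)}$. If $i$ lies in block $j$, then
\begin{equation}\label{weight}
2\delta_j\les\epsilon_i,\qquad\tfrac43\epsilon_i\les2\nu_j.
\end{equation}

\emph{The announcement.} Fill $[0,1]$ by a separate application of Lemma \ref{lem:scales}, with $\bar p$ guesses at each level. Denote their outcomes by $\omega_1,\omega_2,\dots\in[0,1]$. The $i$th guess, which belongs to some level $j$, does the following. It adds $\omega_i\epsilon_i\mathbf e_{i\bmod3\bar p}$ to $\xi^{\rm tape}$. It subtracts the contribution of $\omega_i$ to $q$ from the last $p$ coordinates. It pays the contribution of $\omega_i$ to $w$, minus $P_j\chi_0(\hat s)$. All these sizes decrease exponentially in $j$.

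Start from $s=0$ and $\xi=(0,y)$. At the clock value $1$, we then have $\xi^{\rm tape}=\e_0E_{3\bar p}(\omega)$, the last $p$ coordinates equal $y-q$, and all other registers vanish.

In $[2,3]$, place $2p$ probes $\Theta=\pm2\zeta(\xi_i)$, where $\xi_i$ runs through the last $p$ coordinates. Then
\begin{equation}\label{tent}
\min_{2\les t\les3}\Psi(x_t)=-2\|y-q\|.
\end{equation}

\emph{The verification.} Each instruction is implemented by a \emph{round} in $[3,4]$. Fix an instruction of level $j$, and drop the index $j$ from the scales. We say that an \emph{alarm} occurs if $\Psi(x_t)\les-P$ at some time of the round. We use two combinations of moves.

A \emph{checked guess} is a guess with the probe $\Theta=-P\chi_0(\hat s)$ inserted just before its shear. Without an alarm its outcome is binary, and a clean guess keeps $\Psi=0$. Several checked guesses followed by a constant shear add to $\xi$ any prescribed affine function of a guessed binary word.

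A \emph{test} of the condition $\xi_i\in[c_-,c_+]\subset[-1,1]$ consists of the two probes
$$\Theta=P\big(\zeta(\xi_i)-c_-\big)/\delta,\qquad\Theta=P\big(c_+-\zeta(\xi_i)\big)/\delta.$$
If the condition holds, then $\Psi\ges0$. If there is no alarm, then $\xi_i$ is within $\delta$ of the interval.

Every instruction can be described as writing a bit $\beta$ into a target cell, subject to a condition $\mathsf T(a_I,\beta)=1$, where $I$ is its set of input cells. For an assignment, $\mathsf T$ is the indicator of the graph of its Boolean function. For a check, $\mathsf T$ requires that both the cell and $\beta$ equal $1$. For a read, $\mathsf T\equiv1$, and $\beta$ must in addition equal the next tape entry.

Pad the word $(a_I,\beta)$ with zeros and cut it into $n$ words of length $\log_2M$. Read as integers, these form its \emph{address}
$$z=(z_1,z_2,\bar z)\in\{0,\dots,M-1\}^n,\qquad\bar z\in\mathbb Z^{n-2}.$$
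The address is an injective linear function of the word. We call it \emph{bad} if $\mathsf T(a_I,\beta)=0$.

The banks are called \emph{old} and \emph{new}, and exchange names after each round. Let $\nu'\in\{\nu_{j-1},\nu_j\}$ be the memory scale of the preceding round, with $\nu'=\nu_1$ for the first round. Let $i$ be the index of the next unread tape entry. The round has six steps.
\begin{enumerate}
\item Test every coordinate of $\xi^{\rm rec}$ and $\xi^{\rm in}$ for being zero.

\item Make checked guesses of a word $(\tilde a,\beta)\in\{0,1\}^{N+1}$. Let $\tilde a^+$ be $\tilde a$ with $\beta$ written into the target cell. Let $z$ be the address of $(\tilde a_I,\beta)$, and put
$$t_*=z_1/M,\qquad s_*=(z_2-\tfrac12)/M.$$
Add $\eta\bar z$ to $\xi$. In addition, add $-\nu'E_{3S}(\tilde a)$ to the old bank, add $\nu E_{3S}(\tilde a^+)$ to the new bank, and add
$$-\nu\Big(t_*,\ s_*,\ \frac1M,\ 0,\ \frac1{12M^3}\Big)$$
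to $\xi^{\rm rec}$. For a read, also subtract $\beta\epsilon_i\mathbf e_{i\bmod3\bar p}$ from $\xi^{\rm tape}$. All these shifts are affine in $(\tilde a,\beta)$.

\item Make a free move, and then a shear adding $\nu(\vartheta,0,0,-\vartheta/M,-\vartheta^2/M)$ to $\xi^{\rm rec}$, where $\vartheta=\zeta(\hat s)$. Make another free move, ending at some $\hat s_0$, and then a shear adding $\nu(0,\zeta(\hat s_0),0,0,0)$ to $\xi^{\rm rec}$.

\item Consult the table, in a single slot of a new kind. With $\bar u=u\,\phi(\hat t)\in[0,1]$, set
$$\dot{\hat s}=\bar u,\qquad\dot\xi^{\rm rec}=\nu\bar u\,(0,0,1,\hat t,\hat t^{\,2}),$$
\begin{equation}\label{table}
\Psi=-P\sum_{z'\text{ bad}}\Phi\big((M\hat t,M\hat s,\xi/\eta)-z'\big).
\end{equation}
Here $\Phi:\R^n\to[0,1]$ is a fixed smooth function, equal to $1$ on $\{\|\cdot\|\les\frac1{10}\}$ and supported in $\{\|\cdot\|\les\frac14\}$.

\item Make checked guesses of the binary digits of some $\bar z'\in\{0,\dots,M-1\}^{n-2}$, and subtract $\eta\bar z'$ from $\xi$.

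\item Test every coordinate of $\xi^{\rm rec}$, of $\xi^{\rm in}$ and of the old bank for being zero. Test every other register for lying in $[0,2\nu]$. For a read, also test that $\xi^{\rm tape}_{i\bmod3\bar p}\in[0,\epsilon_i/3]$.
\end{enumerate}

\emph{Regularity.} The shears and probes of level $j$ have size $O(\kappa_j)$, because $\eta_jM_j=\kappa_j$, while $\nu_j$, $P_j$ and $P_j/\delta_j$ decrease exponentially. The two components of the vector field in step 4 obey the same bounds as a free move and a shear. By \eqref{sum}, the functions $A$ and $R$, and the part of $\Psi$ outside step 4, belong to $C_b^\infty$. They depend only on the skeleton.

The terms of \eqref{table} have disjoint supports inside the slot. Hence \eqref{table} is bounded by $P_j$, and its $C_b^m$ norm is at most
$$C_mP_j(M_j/\kappa_j)^m\les2^{-j(1-mh/n)+o(j)}.$$
Level $j$ has $2^{o(j)}$ rounds. Therefore $\Psi\in C_b^m$ whenever $mh<n$, and $K$ can be chosen in terms of the skeleton alone.

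\subsection{Analysis of one round}

We say that the registers are \emph{correct} at the start of a round if the verifier has not rejected $\omega$ so far, its memory is $a$, the old bank equals $\nu'E_{3S}(a)$, the new bank is zero, and
$$\xi^{\rm tape}=\sum_{i'\ges i}\omega_{i'}\epsilon_{i'}\mathbf e_{i'\bmod3\bar p}.$$
They are correct at the start of the first round.

\begin{lemma}\label{lem:round}
Suppose that blocks $1,\dots,j$ of $\omega$ are binary, and that the registers are correct at the start of a round of level $j$.

{\rm(a)} If no alarm occurs, then the instruction does not reject, and the registers are correct at the start of the next round.

{\rm(b)} Suppose that the instruction does not reject, and that $s$, $\xi^{\rm rec}$ and $\xi^{\rm in}$ vanish initially. Then some control keeps $\Psi\ges0$ throughout the round and returns these coordinates to zero.
\end{lemma}

\begin{proof}
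Assume that no alarm occurs in steps 1 and 2. Then the guessed word is binary. We claim that
\begin{equation}\label{fine}
\|\xi-\eta\bar z\|\les20\nu\les\eta/10\qquad\text{during steps 3 and 4.}
\end{equation}
For the banks, the deviation is at most $\frac43\nu'\les2\nu$. For the tape, it is at most $2\nu$ by \eqref{weight}. For $\xi^{\rm in}$, it is at most $\delta\les\nu$. For $\xi^{\rm rec}$, the initial value and steps 2, 3 and 4 contribute at most $\nu$, $\nu$, $9\nu$ and $6\nu$. This proves \eqref{fine}.

\smallskip
(a) \emph{The guessed word is the true one.} The tests of step 6 give $\|\xi\|\les3\nu$. Together with \eqref{fine}, this yields $\eta\|\bar z-\bar z'\|\les23\nu<\eta$. Hence $\bar z'=\bar z$.

The old bank therefore ends at $\nu'(E_{3S}(a)-E_{3S}(\tilde a))$, and this vector has norm at most $\delta$. By \eqref{sep} and \eqref{scales}, $\tilde a=a$.

For a read, the tested tape coordinate ends in $\epsilon_i(\omega_i-\beta)+[0,\epsilon_i/3]$. If $\beta\ne\omega_i$, its distance from $[0,\epsilon_i/3]$ is at least $\frac23\epsilon_i>\delta$. Hence $\beta=\omega_i$. It remains to prove that $z$ is not bad.

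\smallskip
\emph{The trajectory visits the address $z$.} For the control in step 4, put $\mathsf m_l=\int_{-2}^2\bar u\,\hat t^{\,l}\md\hat t$. The total increment of $\xi^{\rm rec}/\nu$ over the round is
\begin{equation}\label{rec}
\Big(\vartheta-t_*,\ \ \zeta(\hat s_0)-s_*,\ \ \mathsf m_0-\frac1M,\ \ \mathsf m_1-\frac\vartheta M,\ \ \mathsf m_2-\frac{\vartheta^2}M-\frac1{12M^3}\Big).
\end{equation}
By steps 1 and 6, each component has modulus at most $\e:=2\delta/\nu\les2\cdot10^{-6}M^{-3}$. Since $|s_*|\les1$, it follows that $|\hat s_0-s_*|\les\e$.

Let $u_*$ be the indicator of $[t_*-\frac1{2M},t_*+\frac1{2M}]\subset[-1,1]$. Its moments of orders $0,1,2$ are
$$\frac1M,\qquad\frac{t_*}M,\qquad\frac{t_*^2}M+\frac1{12M^3}.$$
By \eqref{rec}, they differ from $\mathsf m_0,\mathsf m_1,\mathsf m_2$ by at most $3\e$.

Consider $\mathcal Q(\hat t)=(\hat t-t_*)^2-\frac1{4M^2}$. The moduli of its coefficients add up to at most $4$. It is nonpositive where $u_*=1$ and nonnegative where $u_*=0$. Since $0\les\bar u\les1$, we obtain
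$$\int|\mathcal Q|\,|\bar u-u_*|=\int\mathcal Q\,(\bar u-u_*)\les12\e.$$
At distance at least $1/(100M)$ from both roots of $\mathcal Q$, we have $|\mathcal Q|\ges1/(200M^2)$. Therefore
$$\int|\bar u-u_*|\les\frac4{100M}+2400M^2\e\les\frac1{20M}.$$
At the time $\hat t=t_*$, the switch is at $\hat s=\hat s_0+\int_{-2}^{t_*}\bar u$, whereas $s_*+\int_{-2}^{t_*}u_*=z_2/M$. At this time,
$$M\hat t=z_1,\qquad|M\hat s-z_2|\les\tfrac1{20}+M\e\les\tfrac1{10},\qquad\|\xi/\eta-\bar z\|\les\tfrac1{10}.$$
If $z$ were bad, \eqref{table} would cause an alarm. Thus $\mathsf T(a_I,\beta)=1$. The instruction does not reject, its result is $\tilde a^+$, and the banks and the tape have exactly the required values.

\smallskip
(b) Use clean guesses, with $\tilde a=a$, the true bit $\beta$, and $\bar z'=\bar z$. Choose $\vartheta=t_*$ and $\hat s_0=s_*$ in step 3, and $\bar u=u_*$ in step 4. These choices are feasible, since $|\hat s|\les1$ at the end of every slot and $\phi=1$ on the support of $u_*$. The vector \eqref{rec} vanishes, all tested conditions hold, and the round ends with $s=0$.

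At any time of step 4, one of two cases occurs. In the first, $M\hat s=z_2\pm\frac12$, and all terms of \eqref{table} vanish. In the second, $(M\hat t,M\hat s,\xi/\eta)$ is within $\frac12$ of $z$, by \eqref{fine}. Then only a term with $z'=z$ could be nonzero, and there is no such term because $z$ is not bad. Hence $\Psi=0$ along step 4.
\end{proof}

\subsection{Identification of the section}\label{ss:id}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
The regularity of the scheme was proved in Subsection \ref{ss:con}. Fix $y\in Q$.

\emph{Step 1: $\cV\ges g(y)$.} Announce the tape from (V1) by clean guesses. The reward is $w=g(y)$, and \eqref{tent} vanishes. At the clock value $3$, the coordinates $s$, $\xi^{\rm rec}$ and $\xi^{\rm in}$ are zero. By induction with both parts of Lemma \ref{lem:round}, the controller can keep $\Psi\ges0$ on $[3,4]$. The score is $g(y)$.

\emph{Step 2: $\cV\les g(y)$.} Take any control, and let $\omega$ be its announcement. Let $j$ be the first index such that block $j$ is not binary, or such that it is binary and the verifier rejects at level $j$.

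If there is no such index, then (V2) gives $w\les g(q)$. By \eqref{tent},
$$\cJ\les g(q)-2\|y-q\|\les g(y).$$
Otherwise, apply (V2) at level $j-1$; this is trivial when $j=1$. Since $w_i\les3$ and $\|q-q^{(j-1)}\|\les2^{1-j}$, we get
$$w\les g(q^{(j-1)})+4\cdot2^{1-j}\les g(q)+5\cdot2^{1-j}=g(q)+\tfrac12P_j.$$
If block $j$ is not binary, the reward is at most $w-P_j$. Hence
$$\cJ\les w-P_j-2\|y-q\|\les g(y).$$
If the verifier rejects at level $j$, then Lemma \ref{lem:round}(a) shows that an alarm occurs at some level $j'\les j$. As $P_{j'}\ges P_j$,
$$\cJ\les w-\max\{P_j,2\|y-q\|\}\les w-\tfrac12P_j-\|y-q\|\les g(y).\qedhere$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(i)]
Take the skeleton from Lemma \ref{lem:ver}, and set $n_0=\max\{4p+6S+16,\,8p+1\}$. For $k=1$, this equals $10p+16$. Apply Proposition \ref{prop} with $h=p/k$, and then Lemma \ref{lem:game}. Since $A$, $R$ and $K$ do not depend on $g$, neither do $b$, $f$ and $\psi_2$.
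\end{proof}

\subsection{Optimality of the exponent}

For $K\in\mathbb N$, let $\mathfrak G(K)$ consist of the games in $\mathfrak G_n^m$ for which $U,V\subset\{1,\dots,K\}$, the $C_b^m$ norms of $b,\sigma,f_0,\psi_1,\psi_2$ are at most $K$, and $\lambda+\mu\ges1/K$. After relabelling the actions, every game in $\mathfrak G_n^m$ belongs to some $\mathfrak G(K)$. In this subsection, the constants $C,c>0$ depend only on $K,n,d,m,\lambda$ and $F$.

\begin{lemma}\label{lem:stab}
Let $\e\les1$ and $L\ges2$. Suppose that two games in $\mathfrak G(K)$ have the same action sets, and that their data differ by at most $\e$ on $[-L,L]^n$. Then their sections differ by at most $C(\e+e^{-cL})$.
\end{lemma}

\begin{proof}
The two games have the same controls and strategies. It therefore suffices to compare their payoffs for fixed $u,v,\theta,\tau$ and a starting point with $\|x\|\les1$. We mark the second game by primes. Let $\tau_L$ be the first time at which $X$ or $X'$ reaches the boundary of the cube. For $T<\infty$, put $\varrho=\theta\wedge\tau\wedge\tau_L\wedge T$.

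Linearize the difference of the two $F$-terms. The coefficient of $Y-Y'$ is nonpositive. The coefficient $\varsigma$ of $Z-Z'$ satisfies $|\varsigma|\les l_{fz}$. Let $\mathbb Q$ be the Girsanov measure on $[0,T]$ with kernel $\varsigma\mathbf 1_{[0,\varrho]}$, and let $D=X-X'$. Then
\begin{equation}\label{lin}
|Y_0-Y_0'|\les\mathbb E^{\mathbb Q}\Big[e^{-\lambda\varrho}|Y_\varrho-Y'_\varrho|+\int_0^\varrho e^{-\lambda r}\big(C|D_r|+\e\big)\md r\Big].
\end{equation}
By (C3), the $\mathbb Q$-drift of $|D|^2$ before $\varrho$ is at most
$$-\mu|D|^2+C\e|D|+C\e^2\les\Big(\lambda-\frac1{2K}\Big)|D|^2+C\e^2.$$
It\^o's formula gives
\begin{equation}\label{D}
\mathbb E^{\mathbb Q}\Big[e^{-\lambda\varrho}|D_\varrho|^2+\frac1{2K}\int_0^\varrho e^{-\lambda r}|D_r|^2\md r\Big]\les C\e^2.
\end{equation}
The coefficients of $X$ are bounded under $\mathbb Q$. Hence $\exp(-\lambda r+c\sqrt{1+|X_r|^2})$ is a $\mathbb Q$-supermartingale for small $c$, and the same holds for $X'$. It follows that
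$$\mathbb E^{\mathbb Q}\big[e^{-\lambda\varrho}\mathbf 1_{\{\varrho=\tau_L\}}\big]\les Ce^{-cL}.$$
Finally, $|Y_\varrho-Y'_\varrho|$ is at most $C|D_\varrho|+\e$ on $\{\varrho=\theta\wedge\tau\}$, and at most $C$ everywhere. By \eqref{lin}, \eqref{D} and the Cauchy--Schwarz inequality,
$$|Y_0-Y_0'|\les C(\e+e^{-cL}+e^{-\lambda T}).$$
Now let $T\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}(ii)]
The $\e$-entropy of a set of functions is the logarithm of the least number of sets of uniform diameter at most $\e$ that cover it. We use two estimates of Kolmogorov and Tikhomirov \cite{KT}. A ball of $C^m([0,1]^n)$ has $\e$-entropy $O(\e^{-n/m})$. For small $\e$, the $\e$-entropy of $\cL_k$ is at least a positive multiple of $\e^{-p/k}$; this is seen by choosing signs for disjoint bumps of height $\e$ and width comparable to $\e^{1/k}$.

Let $\Sigma_K$ be the set of sections of games in $\mathfrak G(K)$. Take an integer $L$ of order $\log(1/\e)$ with $e^{-cL}\les\e$. Apply the first estimate to every component of the data, on every unit cube of $[-L,L]^n$. By Lemma \ref{lem:stab}, the closure of $\Sigma_K$ has $\e$-entropy
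$$O\big(\e^{-n/m}\log^n(1/\e)\big)=o(\e^{-p/k}).$$
Every relative neighbourhood of a point $g_0\in\cL_k$ contains $(1-\alpha)g_0+\alpha\cL_k$ for some $\alpha>0$. Its entropy is therefore at least a positive multiple of $\e^{-p/k}$. Thus $\Sigma_K\cap\cL_k$ is nowhere dense in $\cL_k$, and the union over $K$ is meagre.
\end{proof}

By Baire's theorem, a meagre subset of $\cL_k$ is a proper subset. The two parts of Theorem \ref{thm:main} therefore determine the dimension needed for a given smoothness.

\begin{corollary}
Let $F=0$ and $m\ges26$. The least $n$ for which every $g\in\cL_1$ is the section of a game in $\mathfrak G_n^m$ equals $\lceil mp\rceil$ if $mp\notin\mathbb N$. It equals $mp$ or $mp+1$ if $mp\in\mathbb N$.
\end{corollary}

\begin{proof}
Part (ii) excludes $n<mp$. Part (i) applies to every $n>mp$, since $mp\ges10p+16$.
\end{proof}

\begin{remark}
Only the large tables limit the smoothness of $\psi_1$. Suppose that, for some $g\in\cL_1$, functions $G_j$ as in \eqref{G} can be computed with $O(j)$ cells and $2^{o(j)}$ assignments, each with a bounded number of inputs. Then \eqref{digit} gives a verifier of type $(S,0)$ for some $S$. By Proposition \ref{prop}, $g$ is the section of an elementary game with $C_b^\infty$ data in every sufficiently large dimension. Some hypothesis is needed here: by part (ii), a typical function in $\cL_1$ is not such a section in any dimension.
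\end{remark}

\section{Conclusions}

We have shown that, under conditions (C1)--(C5), smooth data do not give second-order regularity for the solutions of \eqref{VI}. This already fails in dimension three, with two actions, separated obstacles and $C^\infty$ coefficients. In dimension $n\ges10p+16$, varying the upper obstacle within $C^m$ produces every normalized Lipschitz function of $p$ variables as a section when $m<n/p$. When $m>n/p$, a typical such function is not the section of any game in $\mathfrak G_n^m$.

Several questions are not settled here. We do not know what happens at $m=kn/p$, nor whether the exponent is the same below the dimension $n_0(p,k)$, which we have not optimized. Theorem \ref{thm:main} prescribes the solution on a $p$-dimensional cube and not on an open set. Finally, both constructions rely on degenerate dynamics and on cut-off functions, so they give no information about uniformly elliptic operators or real-analytic data.

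\begin{thebibliography}{99}
\bibitem{Av} Y. Averboukh, On a structure of the set of differential games values, arXiv preprint.
\bibitem{BH} E. Bayraktar, Y.-J. Huang, On the multidimensional controller-and-stopper games, SIAM J. Control Optim. 51 (2013), 1263--1297.
\bibitem{BF} A. Bensoussan, A. Friedman, Nonlinear variational inequalities and differential games with stopping times, J. Funct. Anal. 16 (1974), 305--352.
\bibitem{BL08} R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations, SIAM J. Control Optim. 47 (2008), 444--475.
\bibitem{BL09} R. Buckdahn, J. Li, Probabilistic interpretation for systems of Isaacs equations with two reflecting barriers, NoDEA 16 (2009), 381--420.
\bibitem{CS} P. Cannarsa, C. Sinestrari, Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control, Birkh\"auser, 2004.
\bibitem{CJPS} E. \c{C}inlar, J. Jacod, P. Protter, M. J. Sharpe, Semimartingales and Markov processes, Z. Wahrsch. Verw. Gebiete 54 (1980), 161--219.
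\bibitem{Du} L. F. Duque, The double obstacle problem on non divergence form, arXiv preprint, 2017.
\bibitem{ES} L. C. Evans, P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, Indiana Univ. Math. J. 33 (1984), 773--797.
\bibitem{FS} W. H. Fleming, P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, Indiana Univ. Math. J. 38 (1989), 293--314.
\bibitem{HW} S. Huang, Q. Wei, Stochastic representations of stationary HJBI-type variational inequalities with bilateral constraints, arXiv:2606.19705.
\bibitem{Ka} A. Kawamura, Lipschitz continuous ordinary differential equations are polynomial-space complete, Comput. Complexity 19 (2010), 305--332.
\bibitem{KORZ} A. Kawamura, H. Ota, C. R\"osnick, M. Ziegler, Computational complexity of smooth differential equations, Log. Methods Comput. Sci. 10 (2014); arXiv:1311.5414.
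\bibitem{KT} A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959), no. 2, 3--86.
\bibitem{Kr80} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{Kr14} N. V. Krylov, On regularity properties and approximations of value functions for stochastic differential games in domains, Ann. Probab. 42 (2014), 2161--2196.
\bibitem{Ku} I. Kupka, Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds, Proc. Amer. Math. Soc. 16 (1965), 954--957.
\bibitem{LPS} K.-A. Lee, J. Park, H. Shahgholian, The regularity theory for the double obstacle problem, arXiv:1703.06262.
\bibitem{LRT} A. Lerario, L. Rizzi, D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.
\bibitem{Vi} A. G. Vitushkin, On Hilbert's thirteenth problem and related questions, Russian Math. Surveys 59 (2004), 11--25.
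\bibitem{Yo} Y. Yomdin, On functions representable as a supremum of a family of smooth functions, SIAM J. Math. Anal. 14 (1983), 239--246.
\end{thebibliography}

\end{document}
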